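# Nearly tight bounds for learning the $k$-body part of an arbitrary Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $n$-qubit Hamiltonian of norm at most $\Lambda$ with at most $M$ Pauli terms of weight at most $k=\mathcal O(1)$ and arbitrary unknown terms of higher weight. The task is to learn the low-weight coefficients to $\ell^p$ error $\epsilon$, for $1\le p\le2$, from forward time evolution. The compressed sensing protocol of Ma, Flammia, Preskill and Tong takes total evolution time $\widetilde{\mathcal O}(M^{1/p+1/2}/\epsilon)$, but its guarantee has an error floor set by the higher-weight terms. We remove the floor by changing the distribution of the single-qubit pulses, with polylogarithmic overhead. We then prove a matching lower bound $\Omega(M^{1/p+1/2}/\epsilon)$ for $M\le(n/k)^k$ and $\epsilon\le c\Lambda/M^2$, where $c>0$ depends only on $k$. It holds for noiseless adaptive protocols with quantum memory, even when the locations of all terms are known. Finally, we show that some logarithmic overhead is unavoidable: for a single low-weight term of unknown location, no forward protocol achieves time $n^{o(1)}/\epsilon$ for all $\epsilon$.

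## 1 Introduction

A $k$-body Hamiltonian is usually a truncation. Eliminating couplers or excited levels from the description of a device produces many-body corrections, which may be numerous and poorly known. We would like to measure the $k$-body couplings precisely without having to learn the corrections.

Ma, Flammia, Preskill and Tong [MFPT24] learn an exactly $k$-body Hamiltonian with $M$ unknown terms to $\ell^p$ error $\epsilon$ in total evolution time $\widetilde{\mathcal O}(M^{1/p+1/2}/\epsilon)$. Their lower bound for $p=1$ is smaller by a factor $\sqrt M$. They also treat higher-weight terms as a modeling error [MFPT24, Section 5.5]. Their error bound then gains a term proportional to $M^{1/p-1/2}$ times the $\ell^1$ norm of the omitted coefficients, and running longer does not reduce it.

We determine how far this robustness can be improved. The error floor can be removed completely with the same exponent of $M$. For protocols without an error floor, that exponent is optimal.

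**Main results.** Write $H=\sum_{P\ne I}\mu_PP$. Let $\boldsymbol\mu^{\le k}$ collect the coefficients of weight at most $k$, and $\boldsymbol\mu^{>k}$ the others. Throughout, $k$ is fixed and $\Lambda\ge\|H\|$ is known. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $n$, $\Lambda/\epsilon$ and the inverse failure probability.

**Theorem** (Informal version of Theorem 1). *Suppose $\boldsymbol\mu^{\le k}$ has at most $M$ nonzero entries, and let $1\le p\le2$. Whatever $\boldsymbol\mu^{>k}$ is, $\widetilde{\mathcal O}(M)$ non-adaptive experiments learn $\boldsymbol\mu^{\le k}$ to $\ell^p$ error $\epsilon$ in total evolution time*
$$T=\widetilde{\mathcal O}\big(M^{1/p+1/2}/\epsilon\big).$$
*They use GHZ inputs, fast single-qubit Pauli pulses and single-qubit measurements. They tolerate a constant state preparation and measurement (SPAM) error.*

**Theorem** (Informal version of Theorem 2 and Corollary 3). *For $M\le(n/k)^k$ and $\epsilon\le c\Lambda/M^2$, every protocol that solves this problem from forward evolution has*
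$$T=\Omega\big(M^{1/p+1/2}/\epsilon\big).$$

In the hard instances all terms commute, their locations are known, and the extra terms have weight exactly $2k$. Each extra coefficient is at most $\mathcal O(\log 2M)$ times the tolerated error per coefficient, $\epsilon M^{-1/p}$.

**Theorem** (Informal version of Theorem 4). *For $M=1$ and sufficiently large $n$ and $\Lambda/\epsilon$, every protocol that solves this problem from forward evolution has*
$$T=\Omega\left(\frac1\epsilon\min\left\{n^{1/3},\ \Big(\frac{\log(\Lambda/\epsilon)}{\log\log(\Lambda/\epsilon)}\Big)^{2/3}\right\}\right).$$

One coefficient at a known location can be learned in time $\mathcal O(1/\epsilon)$ by reshaping and phase estimation [HTFS23, KLY15]. The extra factor in the last theorem is therefore a cost of finding the term.

Both lower bounds use the higher-weight terms. They do not settle the optimal time under the promise that $H$ is exactly $k$-body.

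**Techniques.** Our protocol combines noise operators with signed weights so as to filter Pauli terms by weight. Such combinations are classical in the study of $K$-convexity [Pis89], and the polynomial inequality behind ours also appears in [EI22]. We show that a GHZ experiment realizes the negative weights using only single-qubit pulses.

The first lower bound uses the fact that the final state is a band-limited function of the coefficients, as in [GDWB20], together with the uncertainty principle of [DS89]. The new step is to condition on the frequencies conjugate to the unwanted couplings. This confines the remaining frequencies to a set of small volume.

The second lower bound is an adversary argument that is sensitive to the direction of time, in the spirit of [BY23, ELZ26]. Its progress measure comes from the identities of recursive least squares.

**Prior work.** The closest work after [MFPT24] is by Shin and Tong [ST26]. For exactly $k$-body Hamiltonians and $p=2$, they prove the lower bound $\Omega(M^{1-1/(2k)}/\epsilon)$. They also learn the $k$-body part of an arbitrary Hamiltonian one coefficient at a time, reaching $\ell^\infty$ error $\epsilon$ in time $\widetilde{\mathcal O}(n^k/\epsilon)$. Zhou and Gong [ZG26] reach $\ell^\infty$ error $\epsilon$ in time $\widetilde{\mathcal O}(\Lambda/\epsilon^2)$. Both protocols need much less frequent control than ours. The Heisenberg-limited ansatz-free protocol of [HMG+25] has a cost polynomial in the total number of terms, including those of high weight.

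| Protocol | $\ell^p$ error on $\boldsymbol\mu^{\le k}$ | Time, up to logarithms |
|---|---|---|
| [MFPT24] | $\epsilon+\mathcal O(M^{1/p-1/2}\Vert\boldsymbol\mu^{>k}\Vert_1)$ | $M^{1/p+1/2}/\epsilon$ |
| [ZG26] | $\epsilon$ | $\Lambda M^{2/p}/\epsilon^2$ |
| [ST26, Theorem 13] | $\epsilon$ | $n^kM^{1/p}/\epsilon$ |
| This work | $\epsilon$ | $M^{1/p+1/2}/\epsilon$ |

*Table 1. Learning an $M$-sparse $k$-body part. The middle rows are obtained by thresholding $\ell^\infty$ estimates.*

Abbasgholinejad et al. [AMB+25] optimally estimate one linear function of local fields in the presence of a known list of interactions with unknown strengths. They also implement signed weights on the two branches of a GHZ state, using multi-qubit switching operations. Chen, Li and Slote [CLS25] prove lower bounds that involve the number of interactions with $H$. The absence of inverse evolution is known to rule out Heisenberg scaling for amplitude estimation [TW25], and for Hamiltonian certification and locality testing [ELZ26, ACC+26]. In our problem Heisenberg scaling survives up to logarithms, and the obstruction appears in the dependence on $M$.

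**Applications.** *The nearest $k$-body Hamiltonian:* Taking $M=\Theta(n^k)$ removes the sparsity assumption. The $k$-body Hamiltonian nearest to $H$ in normalized Frobenius norm can then be learned to error $\epsilon$ in that norm in time $\widetilde{\mathcal O}(n^k/\epsilon)$. Converting the guarantee of [ST26] to this norm gives $\widetilde{\mathcal O}(n^{3k/2}/\epsilon)$. Our bound is optimal up to logarithms for $\epsilon\le c\Lambda/n^{2k}$.

*Fields in a spin glass:* Consider $H=\sum_i\mu_iZ_i+\sum_{i<j}v_{ij}Z_iZ_j$ with unknown coefficients in $[-1,1]$. For $1\le p\le2$ and $\epsilon$ below a constant, learning only the fields takes forward time $\widetilde\Theta(n^{1/p+1/2}/\epsilon)$. Without the couplings, time $\widetilde{\mathcal O}(n^{1/p}/\epsilon)$ suffices.

## 2 Overview

**The Hamiltonian learning protocol.** After reshaping, $H$ is a sum of $Z$-strings. Flipping each qubit independently with probability $(1-s)/2$ multiplies a string of weight $l$ by $s^l$ on average. We construct a signed combination of the functions $l\mapsto s^l$ that equals one for $l\le k$ and is exponentially small in a parameter $d$ for all $l>k$. Its coefficients have total absolute value $\mathcal O(d^k)$.

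To implement a negative coefficient, we exchange the two branches of the GHZ state, which reverses the sign of their energy difference. One pulse distribution then measures energy differences of the $k$-body part with an exponentially small bias, at a slowdown of $\mathcal O(d^k)$.

**Lower bounds.** Take the spin glass above, and think of a protocol as a superposition of histories $x(t)\in\{\pm1\}^n$. The phase of a history is determined by $\xi=\int x\,dt$ and $G=\int xx^\top dt$. Averaging over broadly distributed couplings destroys interference between histories with different $G$.

Because time runs forward, Cauchy–Schwarz gives $\xi\xi^\top\preceq TG$, and $\operatorname{tr}G=nT$. For fixed $G$, the vector $\xi$ therefore lies in an ellipsoid with at most the volume of a Euclidean ball of radius $T$. Without couplings it could fill the cube $[-T,T]^n$. The loss is a factor of order $\sqrt n$ per coordinate. Section 6.2 proves this for general Pauli terms and weak couplings.

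In Section 6.3 the unknown couplings have higher degree. The moments of the history that they record suffice to predict $\xi$ by linear regression. Only the prediction error helps to locate a field, and we show that this error is small.

## 3 Notations

We write $\|\cdot\|$ for the operator norm and $|u|$ for the Hamming weight of $u\in\{0,1\}^n$. We set $Z^u=\bigotimes_iZ^{u_i}$, and similarly $X^u$. The $\ell^1$ distance from a vector $\mathbf x$ to the nearest $M$-sparse vector is $\sigma_M(\mathbf x)_1$. The letters $c,C$ denote positive constants that depend at most on $k$. Our Fourier convention on $\mathbb R^N$ is
$$\phi(\theta)=(2\pi)^{-N/2}\int e^{-i\theta\cdot\xi}\hat\phi(\xi)\,d\xi .$$

## 4 Background

### 4.1 Hamiltonian reshaping

**Lemma 1** ([HTFS23], [MFPT24, Appendix A]). *Let $Q_1,\dots,Q_r$ be independent copies of a random Pauli operator $Q$, and let $H_{\rm eff}=\mathbb E[Q^\dagger HQ]$. The average channel of $\prod_jQ_j^\dagger e^{-iHt/r}Q_j$ is within $4\|H\|^2t^2/r$ of the channel of $e^{-iH_{\rm eff}t}$ in diamond norm.*

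The proof in [MFPT24] is written for one distribution of $Q$, but it uses only independence and $\|H_{\rm eff}\|\le\|H\|$.

### 4.2 Compressed sensing

**Lemma 2** ([MFPT24, Section 4.2], based on [FR13]). *Let $b_1,\dots,b_\Gamma\in\{0,1\}^n$ be independent and uniform, and set $A_{ju}=(-1)^{b_j\cdot u}$ for $|u|\le k$. For a suitable $\Gamma=M\operatorname{polylog}(n,M,1/\delta)$, the following holds with probability at least $1-\delta$. For all $\mathbf x,\mathbf y$ with $\|A\mathbf x-\mathbf y\|_2\le\eta\sqrt\Gamma$, a vector $\mathbf x^\sharp$ of least $\ell^1$ norm subject to $\|A\mathbf x^\sharp-\mathbf y\|_2\le\eta\sqrt\Gamma$ satisfies*
$$\|\mathbf x^\sharp-\mathbf x\|_p\le C_1M^{1/p-1}\sigma_M(\mathbf x)_1+C_2M^{1/p-1/2}\eta\qquad(1\le p\le2).$$
*Here $C_1,C_2\ge1$ are universal.*

### 4.3 Robust frequency estimation

**Lemma 3** ([KLY15], [MFPT24, Appendix D]). *Let $|\omega|\le2\Lambda$, $0<\eta\le\Lambda$ and $\ell=\log_2(4\Lambda/\eta)$. Suppose that at cost $t$ we can draw an independent $\pm1$ sample whose mean is within $1/4$ of $\cos\omega t$, or one whose mean is within $1/4$ of $\sin\omega t$. Then a fixed list of $\mathcal O(\ell\log(\ell/q))$ samples determines $\omega$ to error $\eta$ with probability at least $1-q$. The total cost is $\mathcal O(\eta^{-1}\log(\ell/q))$.*

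With bias at most $1/4$, sample averages approximate $e^{i\omega t}$ to within $1/2$. This is the accuracy required by the interval refinement in [MFPT24].

## 5 The Hamiltonian learning protocol

### 5.1 A filter for the Pauli weight

**Lemma 4.** *For each integer $d\ge k$ there are nodes $s_1,\dots,s_{2d}\in[-\frac12,\frac12]$ and real weights $w_j$, with $1\le W:=\sum_j|w_j|\le11d^k$, such that $f(l)=\sum_jw_js_j^l$ satisfies*
$$f(l)=1\quad(0\le l\le k),\qquad |f(l)|\le W2^{-d}\quad(l>k).$$

The proof is in Appendix A. The weights solve a linear program with $\mathcal O(d)$ variables.

### 5.2 The experimental setup

Choose a Pauli axis for each qubit, and relabel the axes so that the chosen one is $Z$. Let $\mu_u$ be the coefficient of $Z^u$ in $H$.

**Definition 1** (Filtered pulse). For $b\in\{0,1\}^n$, draw $Q$ as follows.

1. Choose $j$ with probability $|w_j|/W$. Set $\iota=1$ if $w_j<0$, and $\iota=0$ otherwise.
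2. Choose $e\in\{0,1\}^n$ uniformly. Independently choose $e'\in\{0,1\}^n$, with independent bits equal to one with probability $(1-s_j)/2$.
3. Set $Q=Z^eX^{e'}X^{\iota b}$.

**Lemma 5.** *For this distribution $H_{\rm eff}$ is diagonal. The gap $\omega_b=\langle b|H_{\rm eff}|b\rangle-\langle0|H_{\rm eff}|0\rangle$ satisfies*
$$W\omega_b=\sum_{u\ne0}f(|u|)\,\mu_u\big((-1)^{b\cdot u}-1\big).\tag{1}$$

*Proof.* Averaging over $e$ removes every term that is not a $Z$-string. Given $j$, averaging over $e'$ multiplies $Z^u$ by $s_j^{|u|}$, and conjugation by $X^{\iota b}$ multiplies it by $(-1)^{\iota\,b\cdot u}$. Only strings with $b\cdot u$ odd contribute to the gap. For these, the total multiplier is $\sum_j(|w_j|/W)\operatorname{sgn}(w_j)s_j^{|u|}=f(|u|)/W$. ∎

For $b\neq0$, an experiment prepares $(|0\rangle+|b\rangle)/\sqrt2$ and evolves it for time $t$, reshaped by $r=\lceil32\Lambda^2t^2\rceil$ filtered pulses. It then measures either $X^b$, or $X^b$ with one factor $X$ replaced by $-Y$. Both observables are products of single-qubit outcomes. Under $H_{\rm eff}$ their means are $\cos\omega_bt$ and $\sin\omega_bt$.

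As in [MFPT24], pulses are ideal and instantaneous. The SPAM error is the sum of the diamond distances of the preparation and measurement error channels from the identity. If it is at most $1/8$, Lemma 1 bounds the total bias by $1/4$. Since $|\omega_b|\le2\Lambda$, Lemma 3 applies. For $b=0$ the gap is zero and no experiment is needed.

### 5.3 Learning the $k$-body part

**Theorem 1.** *Let $1\le p\le2$, $0<\epsilon\le\Lambda$ and $0<\delta<1/2$. Let $1\le M\le D$, where $D$ is the number of non-identity Paulis of weight at most $k$. There is a non-adaptive protocol, made of the experiments above, with the following guarantee. For every $H$ with $\|H\|\le\Lambda$, and SPAM error at most $1/8$, its output satisfies*
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu^{\le k}\|_p\le\epsilon+C\log(n/\delta)\,M^{1/p-1}\sigma_M(\boldsymbol\mu^{\le k})_1$$
*with probability at least $1-\delta$. It uses $\widetilde{\mathcal O}(M)$ experiments and total evolution time $\widetilde{\mathcal O}(M^{1/p+1/2}/\epsilon)$.*

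The second error term vanishes when $\boldsymbol\mu^{\le k}$ is $M$-sparse, and it never involves $\boldsymbol\mu^{>k}$.

*Proof.* Following [MFPT24], choose $L=\lceil3^k\ln(2D/\delta)\rceil$ independent uniform assignments of axes. A Pauli of weight at most $k$ is diagonal in each one with probability at least $3^{-k}$. So, except with probability $\delta/2$, every such Pauli is diagonal in some assignment. Set
$$\delta'=\frac{\delta}{6L},\qquad\eta=\frac{\epsilon}{2C_2L(M+1)^{1/p-1/2}}.$$
Let $d\ge k$ be the least integer with $11d^k2^{-d}\Lambda\le\eta\sqrt{\delta'}$. Then $d=\mathcal O(\log(n\Lambda/(\epsilon\delta)))$, so $W=\widetilde{\mathcal O}(1)$.

Fix one assignment. Draw $b_1,\dots,b_\Gamma$ as in Lemma 2, for sparsity $M+1$ and failure probability $\delta'$. Estimate each $\omega_{b_j}$ to error $\eta/W$ with failure probability $\delta'/\Gamma$, and let $y_j$ be $W$ times the estimate.

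Define $x_u=\mu_u$ for $1\le|u|\le k$, and $x_0=-\sum_{u\ne0}f(|u|)\mu_u$. Equation (1) becomes
$$W\omega_{b_j}=(A\mathbf x)_j+z_j,\qquad z_j=\sum_{|u|>k}f(|u|)\mu_u(-1)^{b_j\cdot u}.$$
We have $\sum_P\mu_P^2\le\Lambda^2$. Orthogonality of characters and Lemma 4 therefore give $\mathbb Ez_j^2\le W^24^{-d}\Lambda^2\le\delta'\eta^2$. By Markov's inequality, $\|\mathbf z\|_2\le\eta\sqrt\Gamma$ except with probability $\delta'$.

Hence, except with probability $3\delta'$, we have $\|A\mathbf x-\mathbf y\|_2\le2\eta\sqrt\Gamma$ and the conclusion of Lemma 2 holds. That conclusion is uniform in $\mathbf y$, so the dependence of $\mathbf z$ on $A$ does not matter. Also $\sigma_{M+1}(\mathbf x)_1\le\sigma_M(\boldsymbol\mu^{\le k})_1$. Thus $\ell^1$ minimization recovers the diagonal low-weight coefficients to $\ell^p$ error at most
$$C_1M^{1/p-1}\sigma_M(\boldsymbol\mu^{\le k})_1+\epsilon/L .$$

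For each Pauli, output its estimate from the first assignment in which it is diagonal. The triangle inequality gives the error bound. The failure probability is at most $\delta/2+3L\delta'=\delta$. There are $L\Gamma=\widetilde{\mathcal O}(M)$ frequency estimates, and each uses $\widetilde{\mathcal O}(1)$ experiments and time $\widetilde{\mathcal O}(W/\eta)=\widetilde{\mathcal O}(M^{1/p-1/2}/\epsilon)$. ∎

## 6 Lower bounds

### 6.1 Model of quantum experiments

**Definition 2** (Forward protocol). A forward protocol of total time $T$ prepares
$$\psi(H)=U_J(e^{-iHt_J}\otimes I)\cdots U_1(e^{-iHt_1}\otimes I)\psi_0,\qquad t_j\ge0,\quad\sum_jt_j=T,$$
on the system and an ancilla of any finite dimension. It then performs a projective measurement $\{\Pi_\ell\}$ and outputs an estimate $\hat{\boldsymbol\mu}(\ell)$. None of $\psi_0$, $U_j$, $t_j$, $\Pi_\ell$ or $\hat{\boldsymbol\mu}(\ell)$ depends on $H$.

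This covers finite adaptive trees of experiments with total time at most $T$ on every branch, with or without quantum memory. To convert such a tree, store its outcomes coherently in the ancilla and cut the time axis wherever some branch applies an operation. A branch that has finished keeps its answer in the ancilla. SPAM noise can be purified in the same way. There is no limit on $J$ or on how short the $t_j$ can be.

### 6.2 Lower bound on the total evolution time

**Theorem 2.** *Let $1\le p\le\infty$ and $\epsilon>0$. Consider sets $\mathcal S,\mathcal N$ of Paulis of either of the following kinds.*

*(a) For $1\le M\le(n/k)^k$, the sets constructed before Lemma 8. Here $\mathcal S$ consists of at most $M$ $Z$-strings of weight $k$, and $\mathcal N$ of at most $M^2$ $Z$-strings of weight $2k$.*

*(b) Any set $\mathcal S$ of $M$ non-identity Paulis, with $\mathcal N$ the set of products, up to sign, of two distinct commuting members of $\mathcal S$.*

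*Suppose a forward protocol estimates the coefficients on $\mathcal S$ to $\ell^p$ error $\epsilon$ with probability at least $2/3$, for every $H$ supported on $\mathcal S\cup\mathcal N$ with all coefficients at most $C\epsilon M^{-1/p}\log(2M)$ in absolute value. Then*
$$T\ge c\,M^{1/p+1/2}/\epsilon .$$
*In case (b) the constants are universal.*

We first bound the frequencies that a protocol can generate.

**Lemma 6.** *Let $H(\theta)=\sum_{j=1}^N\theta_jQ_j$ for Paulis $Q_j$, and let $\mathcal K=\{(\operatorname{tr}\rho Q_j)_j:\rho\text{ a density matrix}\}$. Suppose $\phi\in L^2(\mathbb R^N)$ has Fourier transform supported in a compact convex set $B$. Then, for a forward protocol of total time $T$, the Fourier transform of $\phi(\theta)\psi(H(\theta))$ is supported in $B+T\mathcal K$.*

*Proof.* The product extends to an entire function of $\theta+iy$. A solution of $\dot\psi=-iH(\theta+iy)\psi$ obeys $\frac d{dt}\|\psi\|^2=2\langle\psi|H(y)|\psi\rangle$. Hence $\|e^{-itH(\theta+iy)}\|\le e^{t\lambda_{\max}(H(y))}$ for $t\ge0$. Also $\lambda_{\max}(H(y))=\max_{\xi\in\mathcal K}y\cdot\xi$.

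The product is therefore bounded by a constant times $\exp(\max_{\xi\in B+T\mathcal K}y\cdot\xi)$. By the Paley–Wiener–Schwartz theorem [Hör90, Theorem 7.3.1], an entire function with this growth has Fourier transform supported in $B+T\mathcal K$. ∎

Next, let $\mathcal S=\{P_1,\dots,P_M\}$ be any set of non-identity Paulis. Let $\mathcal N$ be a set of Paulis disjoint from $\mathcal S$, each equal to $\pm P_aP_b$ for some $a\ne b$. For $Q\in\mathcal N$, define the $M\times M$ matrix $E_Q$ by $(E_Q)_{ab}=\pm1$ if $P_aP_b=\pm Q$, and $(E_Q)_{ab}=0$ otherwise.

Each $E_Q$ is symmetric, has zero diagonal, and has at most one nonzero entry in each row. Different $E_Q$ have disjoint supports, so $\sum_QE_Q^2\preceq MI$. For $g\in\mathbb R^M$ put
$$\Delta(g)=\Big(\sum_ag_aP_a\Big)^2-\sum_{Q\in\mathcal N}(g^\top E_Qg)\,Q,\qquad\kappa=\frac1M\,\mathbb E\,\lambda_{\max}(\Delta(g)),\tag{2}$$
where the expectation is over a standard Gaussian $g$. Thus $\Delta(g)$ is the part of the square that lies outside $\mathcal N$. Its normalized trace is $\|g\|_2^2$, so $\kappa\ge1$.

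**Lemma 7.** *Let $H=\sum_a\mu_aP_a+\sum_{Q\in\mathcal N}v_QQ$ have independent centered Gaussian coefficients. Let the standard deviations be $200\eta$ for the $\mu_a$ and $\eta\sqrt{\ln(200M)}$ for the $v_Q$. Suppose a forward protocol achieves $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1\le M\eta$ with probability at least $1/2$, averaged over $H$. Then*
$$T\ge\frac{\sqrt M}{3200\sqrt\kappa\,\eta}.$$

*Proof.* **Step 1: truncating the prior.** Let $\phi(\boldsymbol\mu,\mathbf v)$ be the square root of the prior density, and let $(\xi,\zeta)$ be the conjugate variables. Under $|\hat\phi|^2$ they are independent centered Gaussians. The $\xi_a$ have standard deviation $1/(400\eta)$, and the $\zeta_Q$ have standard deviation $1/(2\eta\sqrt{\ln(200M)})$. Write $E(\zeta)=\sum_Q\zeta_QE_Q$, and define the compact convex set
$$B=\Big\{(\xi,\zeta):\ \|\xi\|_2\le\frac{\sqrt M}{40\eta},\quad\|E(\zeta)\|\le\frac{\sqrt M}{\eta}\Big\}.$$

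By Markov's inequality, the first condition fails with probability at most $1/100$. For independent standard Gaussians $\gamma_Q$, the bound $\sum_QE_Q^2\preceq MI$ and [Tro12, Theorem 4.1] give
$$\Pr\Big[\Big\|\sum_Q\gamma_QE_Q\Big\|\ge u\Big]\le2Me^{-u^2/(2M)}.$$
So the second condition also fails with probability at most $1/100$. Define $\phi_B$ by $\hat\phi_B=\mathbf 1_B\hat\phi$. Then $\|\phi-\phi_B\|_2\le\sqrt{0.02}$.

Let $\mathcal E_\ell$ be the $\ell^1$ ball of radius $M\eta$ about $\hat{\boldsymbol\mu}(\ell)$. Its volume is $(2M\eta)^M/M!\le(2e\eta)^M$. The linear map
$$\mathcal A:\phi\mapsto\big(\mathbf 1_{\mathcal E_\ell}(\boldsymbol\mu)\,\phi\,\Pi_\ell\psi(H)\big)_\ell$$
is a contraction of $L^2$ spaces, and $\|\mathcal A\phi\|_2^2$ is the success probability. Hence
$$\|\mathcal A\phi_B\|_2^2\ge(\sqrt{0.5}-\sqrt{0.02})^2>1/4.\tag{3}$$

**Step 2: conditioning on $\zeta$.** Let $\Psi_\ell=\phi_B\Pi_\ell\psi(H)$, and define the slices
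$$F_\zeta=\{\xi:(\xi,\zeta)\in B+T\mathcal K\}.$$
Let $\widetilde\Psi_\ell(\boldsymbol\mu,\zeta)$ be the Fourier transform of $\Psi_\ell$ in $\mathbf v$ alone. For almost every $\zeta$, Lemma 6 and Cauchy–Schwarz give
$$\|\widetilde\Psi_\ell(\boldsymbol\mu,\zeta)\|^2\le\frac{\operatorname{vol}F_\zeta}{(2\pi)^M}\int\|\hat\Psi_\ell(\xi,\zeta)\|^2d\xi .$$
Integrate over $\boldsymbol\mu\in\mathcal E_\ell$ and over $\zeta$, and sum over $\ell$. The set $\mathcal E_\ell$ does not depend on $\mathbf v$, and $\sum_\ell\|\Psi_\ell\|_2^2\le1$. Plancherel's theorem therefore gives
$$\|\mathcal A\phi_B\|_2^2\le(e\eta/\pi)^M\sup_\zeta\operatorname{vol}F_\zeta.\tag{4}$$

**Step 3: every slice is small.** Fix $\zeta$ with $F_\zeta$ nonempty. For each $\xi\in F_\zeta$ there are $(\xi^0,\zeta^0)\in B$ and a density matrix $\rho$ such that
$$\xi_a=\xi^0_a+T\operatorname{tr}\rho P_a,\qquad\zeta_Q=\zeta^0_Q+T\operatorname{tr}\rho Q.$$
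The variance of $\sum_ag_aP_a$ in $\rho$ is nonnegative. With (2), this gives
$$\begin{aligned}\big(g\cdot(\xi-\xi^0)\big)^2&\le T^2\operatorname{tr}\rho\Delta(g)+T\,g^\top E(\zeta-\zeta^0)g\\&\le T^2\lambda_{\max}(\Delta(g))+T\,g^\top E(\zeta)g+\frac{T\sqrt M}{\eta}\|g\|_2^2 .\end{aligned}$$
The last expression is the same for all $\xi\in F_\zeta$. Its middle term has Gaussian mean $T\operatorname{tr}E(\zeta)=0$. Put $z=\eta T/\sqrt M$. Jensen's inequality and the bound on $\|\xi^0\|_2$ give
$$\operatorname{width}(F_\zeta):=\mathbb E\max_{\xi\in F_\zeta}g\cdot\xi\le\frac M\eta\Big(\frac1{40}+\sqrt{\kappa z^2+z}\Big).\tag{5}$$

Urysohn's inequality [Pis89, Chapter 1] states that a compact convex set $F$ satisfies
$$\Big(\frac{\operatorname{vol}F}{\operatorname{vol}B_2^M}\Big)^{1/M}\le\frac{\operatorname{width}(F)}{\mathbb E\|g\|_2},$$
where $B_2^M$ is the Euclidean unit ball. We have $(\operatorname{vol}B_2^M)^{1/M}\le\sqrt{2\pi e/M}$ and $\mathbb E\|g\|_2\ge\sqrt{2M/\pi}$. Thus $(\operatorname{vol}F_\zeta)^{1/M}\le\pi\sqrt e\,\operatorname{width}(F_\zeta)/M$.

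Combining this with (3), (4) and (5), we obtain
$$\frac14\le4^{-1/M}\le e^{3/2}\Big(\frac1{40}+\sqrt{\kappa z^2+z}\Big).$$
Since $e^{3/2}<5$, it follows that $\kappa z^2+z\ge1/1600$. Since $\kappa\ge1$, this forces $z\ge1/(3200\sqrt\kappa)$. ∎

We now construct the sets for case (a). Let $m=\lfloor M^{1/k}\rfloor$, and label $km\le n$ qubits by $[k]\times[m]$. Let $\mathcal S$ consist of the strings $P_a=\prod_{i=1}^kZ_{(i,a_i)}$ for $a\in[m]^k$. Let $\mathcal N$ consist of the products $P_aP_b$ with $a_i\ne b_i$ for every $i$. These products have weight exactly $2k$. The next lemma, proved in Appendix B, shows that leaving out the other products costs only a constant.

**Lemma 8.** *For these sets, with $m^k$ in the role of $M$ in (2), $\kappa\le5k2^k$.*

*Proof of Theorem 2.* In case (a), put $M'=m^k\ge M/2^k$ and use Lemma 8.

In case (b), each member of $\mathcal S$ anticommutes with half of all Paulis. So some Pauli $P_0$ anticommutes with $M'\ge M/2$ members. Keep only these members, and only the products of their distinct commuting pairs. The products commute with $P_0$, so the two retained sets are disjoint. Anticommuting pairs cancel in the square in (2). Hence $\Delta(g)=\|g\|_2^2I$ and $\kappa=1$.

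In either case, use the prior of Lemma 7 with $M'$ target terms and $\eta=\epsilon M'^{-1/p}$. There are at most $M'^2$ Gaussian coefficients. With probability at least $3/4$, all are $\mathcal O(\eta\log(2M))$ in absolute value, and so they satisfy the promise if $C$ is large enough. The protocol therefore succeeds with average probability at least $1/2$.

An $\ell^p$ error of at most $\epsilon$ implies an $\ell^1$ error of at most $M'\eta$ on the targets. Lemma 7 now gives $T=\Omega(\sqrt{M'}/\eta)=\Omega(M^{1/p+1/2}/\epsilon)$. ∎

**Corollary 3.** *Let $1\le p\le2$ and $1\le M\le(n/k)^k$. The optimal forward time for learning an $M$-sparse $\boldsymbol\mu^{\le k}$ to $\ell^p$ error $\epsilon$, with probability $2/3$, is $\widetilde\Theta(M^{1/p+1/2}/\epsilon)$ in each of these settings:*

1. *arbitrary $H$ with $\|H\|\le\Lambda$, for $\epsilon\le c\Lambda/M^2$;*
2. *$2k$-body $H$ with coefficients in $[-1,1]$, for $\epsilon\le c$.*

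*Proof.* Theorem 1 gives the upper bounds, with $\Lambda=\mathcal O(n^{2k})$ in the second setting. For $p\le2$ we have $M^{-1/p}\log(2M)=\mathcal O(1)$. The instances of Theorem 2(a) thus have coefficients $\mathcal O(\epsilon)$ and norm $\mathcal O(M^2\epsilon)$, so they belong to the class in question. ∎

**Remark.** Theorem 2 fails if backward evolution is allowed. For the spin glass of Section 1,
$$X^{\otimes n}e^{iHt}X^{\otimes n}e^{-iHt}=e^{-2it\sum_i\mu_iZ_i}.$$
Applying Lemma 3 to all qubits in parallel then gives $\ell^\infty$ error $\epsilon$ in time $\widetilde{\mathcal O}(1/\epsilon)$. For $\epsilon\le c/\log(2n)$, forward protocols need time $\Omega(\sqrt n/\epsilon)$.

### 6.3 Lower bound for locating one term

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $m\ge C$ be an integer with $n\ge km$ and $\Lambda/\epsilon\ge m^{C\sqrt m}$. Suppose a forward protocol learns $\boldsymbol\mu^{\le k}$ to $\ell^\infty$ error $\epsilon$ with probability at least $2/3$, for every $H$ with $\|H\|\le\Lambda$ and at most one term of weight at most $k$. Then $T\ge c\,m^{1/3}/\epsilon$.*

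Choosing the largest admissible $m$ gives the statement in Section 1. For $x\in\{\pm1\}^m$ and $S\subseteq[m]$, write $\chi_S(x)=\prod_{a\in S}x_a$. In this subsection $d=\lceil6\sqrt m\rceil$. We need the following fact, proved in Appendix B.

**Lemma 9.** *For every unit vector $u\in\mathbb R^m$, there is a real combination of the $\chi_S$ with $|S|\le d$ odd that has linear part $u\cdot x$ and is bounded by $2$ in absolute value on $\{\pm1\}^m$.*

*Proof of Theorem 4.* Rescale energy and time so that $\epsilon=1/3$. We prove $T\ge m^{1/3}/45$ assuming $T\ge1$. A shorter protocol could be padded to time $1$, which would contradict this bound for large $m$.

**Step 1: the instances.** Take $m$ disjoint blocks of $k$ qubits, and let $x_a$ be the product of $Z$ over block $a$. We identify these commuting operators with their eigenvalues, and put $x_0=0$. For $a=0,\dots,m$, let
$$H_a=x_a+\sum_{2\le|S|\le2d}v_S\chi_S(x).$$
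Every term in the sum has weight greater than $k$.

Let $N=(m+1)^{2d}$, which bounds the number of sets of size at most $2d$. Draw $\mathbf v$ from $|\phi|^2$, where $\hat\phi(\zeta)$ is a product of copies of a fixed smooth bump function, rescaled to have unit norm and support $|\zeta_S|\le1/(100N)$. Then $\mathbb E|v_S|=\mathcal O(N)$. With probability at least $0.99$, all $\|H_a\|$ are $\mathcal O(N^2)$, and hence at most $\Lambda$ if $C$ is large.

Consider the event $\|\hat{\boldsymbol\mu}\|_\infty>1/2$. Averaged over $\mathbf v$, it has probability at most $0.34$ for $a=0$ and at least $0.66$ for each $a\ge1$.

Keep $\mathbf v$ in a reference register with wave function $\phi$. Let $\Psi_a(t)$ be the joint state after evolution time $t$ under $H_a$, written in the variable $\zeta$. Evolution for a time $t'$ translates the component with eigenvalues $x$ by $\zeta_S\mapsto\zeta_S+t'\chi_S(x)$, and multiplies it by $e^{-ix_at'}$. Controls do not change $\zeta$. So $\Psi_a(t)$ is supported on points of the form
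$$\zeta_S=\zeta^0_S+\sum_x\nu(x)\chi_S(x),\qquad|\zeta^0_S|\le\frac1{100N},\quad\nu\ge0,\quad\sum_x\nu(x)=t.\tag{6}$$

**Step 2: regression.** Index a matrix $G(\zeta,t)$ by the sets of odd size at most $d$. Put $G_{SS}=1+t$, and $G_{SS'}=\zeta_{S\triangle S'}$ for $S\ne S'$. This is well defined because $|S\triangle S'|$ is even and lies between $2$ and $2d$.

Split the indices into singletons (block 1) and larger sets (block 2). Let $h=(\chi_S(x))_S$ and $y=(\zeta_S)_S$, with $S$ ranging over block 2. At the points (6),
$$G=G^0+\sum_x\nu(x)\binom xh\binom xh^{\!\top},\qquad\|G^0-I\|\le\frac1{100}.\tag{7}$$
In particular $G$ is positive definite there. Define the following functions of $(\zeta,t)$:
$$\Sigma=G_{11}-G_{12}G_{22}^{-1}G_{21},\qquad\alpha=G_{12}G_{22}^{-1}y,\qquad R=t-y^\top G_{22}^{-1}y.$$
Define also the residuals, which depend on $x$ as well:
$$r=x-G_{12}G_{22}^{-1}h,\qquad s=1-y^\top G_{22}^{-1}h.$$

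Let a dot denote the derivative $\partial_t+\sum_S\chi_S(x)\partial_{\zeta_S}$ along the translation. Then $\dot G=\binom xh\binom xh^{\top}$ and $\dot y=h$. The product rule gives
$$\dot\Sigma=rr^\top,\qquad\dot\alpha=x-sr,\qquad\dot R=s^2.\tag{8}$$

For a unit vector $u$, the Schur complement satisfies $u^\top\Sigma u=\min_{u'}\binom u{u'}^{\top}G\binom u{u'}$. Insert the coefficient vector of the polynomial in Lemma 9. By Parseval's identity its squared norm is at most $4$. Equation (7) then gives $u^\top\Sigma u\le4(1.01+t)$, so
$$0\preceq\Sigma\preceq10T\,I.\tag{9}$$
We always have $R\le T$. At $t=0$ we have $\|y\|_2\le1/100$, which implies $R\ge-1$ and $|\alpha_a|\le1/100$.

**Step 3: the rate of progress.** Put $\alpha_0=r_0=0$ and $\Phi_a=e^{i\alpha_a}\Psi_a$. The added phase acts only on the reference register. By (8), the phase of $\Phi_a$ changes at rate $-sr_a$ along each translation. Thus, for a smooth function $F(\zeta,t)$,
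$$\frac d{dt}\langle\Phi_a|F|\Phi_b\rangle=\langle\Phi_a|\dot F+is(r_a-r_b)F|\Phi_b\rangle.\tag{10}$$
The controls commute with functions of $\zeta$, so they leave $\langle\Phi_a|F|\Phi_b\rangle$ unchanged. We may therefore integrate (10) over $[0,T]$.

Take $a=b$, first with $F=R$, and then, for $a\ge1$, with $F=\Sigma_{aa}$. This gives
$$\int_0^T\|s\Phi_a\|^2dt\le2T,\qquad\int_0^T\|r_a\Phi_a\|^2dt\le10T.\tag{11}$$

Next take $F=\Sigma_{ab}$ and sum over $a,b\in[m]$. The terms $\dot\Sigma_{ab}$ sum to $\|\sum_ar_a\Phi_a\|^2$. By (9), the boundary terms contribute at most $10Tm$. Again by (9), the remaining terms have total absolute value at most
$$20T\Big(\sum_a\|r_a\Phi_a\|^2\Big)^{1/2}\Big(\sum_a\|s\Phi_a\|^2\Big)^{1/2}.$$
Cauchy–Schwarz in $t$ and (11) yield
$$\int_0^T\Big\|\sum_{a=1}^mr_a\Phi_a\Big\|^2dt\le10Tm+20\sqrt{20}\,T^2m\le100T^2m.\tag{12}$$

Finally, let $\mathcal P(t)=\sum_{a=1}^m\langle\Phi_0|\Phi_a\rangle$. Equation (10) with $F=1$ gives $|\mathcal P'(t)|\le\|s\Phi_0\|\,\|\sum_ar_a\Phi_a\|$. By (11) and (12),
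$$|\mathcal P(T)-\mathcal P(0)|\le15\,T^{3/2}\sqrt m.$$

Initially $\operatorname{Re}\mathcal P(0)\ge m\cos(0.01)>0.999m$. At time $T$, the phases $e^{i\alpha_a}$ do not affect the outcome probabilities. The event from Step 1 therefore forces $|\langle\Phi_0|\Phi_a\rangle|\le2\sqrt{0.66\cdot0.34}<0.949$ for each $a\ge1$. Hence $0.05m\le15T^{3/2}\sqrt m$, which gives $T\ge m^{1/3}/45$. ∎

## 7 Discussion

Suppose the estimate of a sparse $k$-body part must converge in the presence of unknown higher-weight terms. Then, at small error, the scaling $M^{1/p+1/2}/\epsilon$ is optimal for forward protocols, up to logarithms. In the worst case, adaptivity, ancillas and entangling controls can save only polylogarithmic factors over non-adaptive GHZ experiments with single-qubit pulses.

We have not determined the power of the logarithm. Our filter costs $\mathcal O(\log^k(n\Lambda/\epsilon))$ at constant failure probability, whereas Theorem 4 gives the exponent $2/3-o(1)$. Our protocol also needs pulse intervals that shrink with $\epsilon$, and it would be useful to combine it with the large step sizes of [ST26]. Finally, the instances in Theorem 2(a) use order $M^2$ extra terms of weight $2k$. We do not know the optimal time when there are far fewer extra terms, or when their weights lie strictly between $k$ and $2k$.

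## Appendix A. Construction of the filter

*Proof of Lemma 4.* We use two classical inequalities for a real polynomial $q$ of degree at most $d$. Write $\|q\|_\infty$ for its maximum modulus on $[-1,1]$.

- V. Markov's coefficient inequality bounds the coefficient of $x^l$ in absolute value by $d^l\|q\|_\infty/l!$ (see [EI22]).
- The Ehlich–Zeller inequality [EZ64] gives $\|q\|_\infty\le\sqrt2\max_j|q(x_j)|$, where $x_j=\cos\frac{(2j-1)\pi}{4d}$ for $1\le j\le2d$.

Put $s_j=x_j/2$. For a polynomial $g(s)$ of degree at most $d$, let $\mathcal L(g)$ be the sum of its coefficients of degrees $0$ through $k$. Applying both inequalities to $q(x)=g(x/2)$ gives
$$|\mathcal L(g)|\le\sqrt2\sum_{l=0}^k\frac{(2d)^l}{l!}\max_j|g(s_j)|\le\sqrt2\,e^2d^k\max_j|g(s_j)|.$$
By the Hahn–Banach theorem, $\mathcal L(g)=\sum_jw_jg(s_j)$ for some weights with $W\le11d^k$.

Taking $g=s^l$ shows that $f(l)=1$ for $l\le k$ and $f(l)=0$ for $k<l\le d$. In particular $W\ge f(0)=1$. For $l>d$, the bound $|s_j|\le1/2$ gives $|f(l)|\le W2^{-d}$. ∎

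## Appendix B. Technical lemmas for the lower bounds

*Proof of Lemma 8.* All the operators are diagonal, so we view them as functions of $x\in\{\pm1\}^{[k]\times[m]}$. For $J\subseteq[k]$, define
$$U_J(x)=\sum_{a,b:\ a_J=b_J}g_ag_bP_aP_b=\sum_{a_J}\Big(\sum_{a_{[k]\setminus J}}g_a\prod_{i\notin J}x_{i,a_i}\Big)^2\ge0.$$
The operator $\Delta(g)$ is the sum over pairs $(a,b)$ that agree in at least one position. By inclusion–exclusion,
$$\Delta(g)=\sum_{J\ne\emptyset}(-1)^{|J|+1}U_J\le\sum_{J\ne\emptyset}U_J.$$

Fix $J\neq\emptyset$. For each $x$, the variable $Y_x=U_J(x)/m^{k-|J|}$ is chi-squared with $m^{|J|}$ degrees of freedom. Thus $\mathbb Ee^{Y_x/4}=2^{m^{|J|}/2}$. Jensen's inequality gives
$$\mathbb E\max_xY_x\le4\ln\sum_x\mathbb Ee^{Y_x/4}=4\ln2\,\big(km+m^{|J|}/2\big)\le5k\,m^{|J|}.$$
So $\mathbb E\max_xU_J\le5km^k$. Summing over $J$ proves the claim. ∎

*Proof of Lemma 9.* We truncate a classical Riesz product. The function $\operatorname{Im}\prod_a(1+iu_ax_a)$ has only odd-degree terms, and its linear part is $u\cdot x$. Its modulus is at most $\prod_a(1+u_a^2)^{1/2}\le\sqrt e$.

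For $j>d$, its part of degree $j$ is bounded by $\|u\|_1^j/j!\le(e\sqrt m/j)^j\le2^{-j}$. Deleting these parts leaves a polynomial bounded by $\sqrt e+2^{-d}<2$. ∎
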